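# The Worst-Case Distortion–Rate Function of Graph Signal Compression by Filtered Vertex Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandlimited graph signal can be compressed by applying a frequency-domain graph filter, sampling some vertices, and quantizing each sample separately. The joint choice of filter, vertices and bits is a non-convex problem. We determine its optimal value on the least favorable graph, for Gaussian signals, linear recovery and the additive noise model of quantization. The resulting formula is exact per dimension as the bandwidth grows, provided that the signal variances and the number $R$ of bits per dimension stay bounded. It is achieved on every graph by a closed-form frequency response, identical quantizers and a deterministic selection of vertices. It cannot be improved on suitable weighted graphs of degree three. For a flat spectrum, the worst-case distortion in this limit is $\Theta(R4^{-R})$ per dimension, against $\Theta(4^{-R})$ for quantized Fourier coefficients. We prove that this loss of $\frac12\log_2R+O(1)$ bits per dimension also holds for actual interval quantizers with optimal nonlinear recovery. With dithering and joint entropy coding of the samples, the loss is bounded by a constant.

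## I. Introduction

Measurements taken over a network are often well described by the first $K$ eigenvectors of its Laplacian. Such signals are determined by their values on $K$ well-chosen vertices [1]. Storage and transmission, however, are paid for in bits. A designer must therefore decide where to sample, how many samples to take, and how finely to quantize each of them.

Li, Shlezinger, Zhang, Wang and Eldar [2] cast this problem as task-based quantization [3] and studied two architectures. In the first, each sample is an arbitrary linear function of the signal, and a relaxation of the problem leads to quantizing Fourier coefficients. In the second, which is meant for distributed implementation, the samples are vertex values of the output of a frequency-domain graph filter. For this architecture they proposed an alternating heuristic, which came close to the first architecture in their simulations. Greedy vertex selection [4] and rate allocation to sampled vertices [5] have also been studied, as has noise shaping [6], in which the quantized values are chosen jointly. To our knowledge, no tight bound on the second architecture is known, and it has been open whether its loss is bounded.

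In this work we find its worst-case performance. Suppose that an $M$-level quantizer adds noise of relative variance $\varepsilon_M$, and that the $k$th Fourier coefficient is wanted with relative error $d_k$. The number of bits needed turns out to be

$$
\min_{M\ge2}\ \log_2M\ \sum_{k=1}^K(1-d_k)\Big(1+\frac{\varepsilon_M}{d_k}\Big).
$$

On every graph, this budget and two extra samples suffice to reach the corresponding total distortion. On a class of graphs that we call generic, no filter, sampling set or bit allocation does asymptotically better. It follows that the loss relative to Fourier sampling is unbounded even for a flat spectrum. We then show that the loss is caused neither by the noise model nor by linear recovery.

Our vertex selection is a fixed-size, derandomized form of determinantal sampling. It builds on volume sampling [7], [8] and especially on the regularized designs of Dereziński, Liang and Mahoney [9], who also related such designs to i.i.d. ones [10]. For a fixed design and a random measurement matrix, the equations behind our formula are those of Tse and Hanly [11]. The converse must hold for all designs chosen after seeing the graph. For this we combine concentration of spectral functions with a union bound, an idea used for universal sampling in [12]. Nonlinear recovery is handled by a weighted Bayesian Cramér–Rao argument in the spirit of [13], adapted to the walls of the quantization cells.

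Section II sets up the problem. Section III gives the design, Section IV proves its worst-case optimality, and Section V concludes. The longer proofs are in the Appendix.

We write $\log$ for the base-two logarithm, $(a)_+$ for $\max(a,0)$, and $\|\cdot\|_F$ for the Frobenius norm.

## II. System Model

We describe the signal in Subsection II-A and the compression system in Subsection II-B, following [2]. Subsection II-C states the problem.

### A. Bandlimited Graph Signal Model

Let $\mathcal G$ be an undirected weighted graph on $N$ vertices with normalized Laplacian $U\Lambda U^T$, the eigenvalues being in increasing order. Let $U_K=[u_1,\dots,u_K]$ hold the first $K$ columns of $U$, and let $r_v^T$ be its $v$th row. The observed signal is

$$x=U_Kc+\nu,$$

where $c\sim\mathcal N(0,\operatorname{diag}(\sigma_k^2))$ with $\sigma_k>0$, and $\nu\sim\mathcal N(0,\sigma_0^2I)$ is independent of $c$.

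Put $z_k=u_k^Tx/\sqrt{\sigma_k^2+\sigma_0^2}$, so that $z\sim\mathcal N(0,I_K)$. Then

$$
\tilde c:=\mathbb E[c\mid x]=T^{1/2}z,\qquad T=\operatorname{diag}(t_k),\qquad t_k=\frac{\sigma_k^4}{\sigma_k^2+\sigma_0^2}.
$$

The mean-squared error of an estimate $\hat c$ exceeds that of $\tilde c$ by $\mathbb E\|\tilde c-\hat c\|^2$. We call this excess the *distortion*, and write $t_{\max}=\max_kt_k$. The *flat case* is $\sigma_k=1$ and $\sigma_0=0$.

### B. Sampling and Quantization

**Definition 1 (Design).** A design consists of a filter $F=U\operatorname{diag}(f)U^T$ with $f\in\mathbb R^N$, vertices $v_1,\dots,v_P$, and integers $M_i\ge2$. The sample $y_i=(Fx)_{v_i}$ is quantized with $M_i$ levels. The design uses $\sum_i\log M_i$ bits.

In the *additive model*, the $i$th quantizer outputs $y_i+e_i$ and recovery is linear. The errors $e_i$ have zero mean and are uncorrelated with each other and with $(c,\nu)$. Their variances are $\varepsilon_{M_i}\mathbb Ey_i^2$, where

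$$\varepsilon_M=q/M^2 .$$

In [2], $q=2\eta^2/3$ for quantizers whose support is $\eta$ standard deviations. We allow a vertex to be repeated. This gives no advantage, since one quantizer with $\prod M_i$ levels is at least as precise as the repeated ones together.

### C. Problem Formulation

Setting $f_k=0$ for $k>K$ removes independent noise and lowers the variances of the $e_i$, so we may do so in the additive model. Define

$$
g_k=f_k\sqrt{\sigma_k^2+\sigma_0^2},\qquad G=\operatorname{diag}(g_1,\dots,g_K),\qquad a_v=\frac{Gr_v}{\|Gr_v\|}.
$$

Vertices with $Gr_v=0$ carry no information and are left out. The error covariance of the best linear estimate of $z$ is

$$
Q=\Big(I+\sum_{i=1}^Pw_i\,a_{v_i}a_{v_i}^T\Big)^{-1},\qquad w_i=1/\varepsilon_{M_i}. \tag{1}
$$

The distortion is $\operatorname{Tr}(TQ)$. Let $D_{\mathcal G}(B)$ be its infimum over designs using at most $B$ bits. This is the design problem of [2, Sec. IV], with the number of samples also optimized. We seek the largest value of $D_{\mathcal G}(B)$ over all graphs.

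## III. Joint Sampling and Quantization on Arbitrary Graphs

Subsection III-A chooses the filter and the resolution. Subsection III-B chooses the vertices and gives the guarantee.

### A. Filter Design

For $d\in(0,1]^K$ define

$$
p_M(d)=\sum_{k=1}^K(1-d_k)\Big(1+\frac{\varepsilon_M}{d_k}\Big),
$$

$$
D_q(B)=\inf\Big\{\sum_kt_kd_k:\ M\ge2,\ \ p_M(d)\log M\le B\Big\}. \tag{2}
$$

The graph does not appear in (2). For each $M$, the minimization has a water-filling solution.

**Proposition 1.** *For fixed $M$ and $B>0$, the minimizer in (2) is*

$$
\frac1{d_k}=\max\bigg\{1,\sqrt{\frac{(t_k-\theta)_+}{\varepsilon_M\theta}}\bigg\},
$$

*where $\theta>0$ is such that $p_M(d)\log M=B$.*

*Proof.* This choice minimizes $\sum_kt_kd_k+\theta p_M(d)$ term by term. The resulting $p_M(d)$ varies continuously from $\infty$ to $0$ as $\theta$ grows. ∎

Given $d$, we use the frequency response

$$
f_k^2=\frac{1/d_k-1}{\sigma_k^2+\sigma_0^2}\quad(k\le K),\qquad f_k=0\quad(k>K). \tag{3}
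$$

It discards weak components. On strong components, at high resolution and without noise, it approaches the classical half-whitening prefilter [14].

### B. Sampling Set Design

Let $G\ne0$, $\Gamma=G^2/\operatorname{Tr}G^2$ and $w=1/\varepsilon_M$. For a positive definite $A$, expand $\det(A+\xi\Gamma)=\sum_jc_j(A)\xi^j$ and define

$$
Z_n(A)=\sum_{j\le n}\frac{n!}{(n-j)!}\,w^jc_j(A),\qquad
\Phi_n(A)=\frac{\partial}{\partial s}\ln Z_n(A+sT)\Big|_{s=0}.
$$

The potential $\Phi_n$ anticipates the effect of $n$ samples still to be chosen. It can be evaluated by interpolation in polynomially many arithmetic operations.

> **Algorithm 1: Vertex selection with look-ahead**
>
> **Input:** $U_K$, $T$, $G$, $w$, $P$. **Initialize:** $A=I$.
>
> For $i=1,\dots,P$:
> 1. Choose $v_i$ to minimize $\Phi_{P-i}(A+wa_va_v^T)$ over $v$.
> 2. Replace $A$ by $A+wa_{v_i}a_{v_i}^T$.
>
> **Output:** $v_1,\dots,v_P$.

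**Theorem 1.** *Consider the additive model on any graph. Fix $M\ge2$ and $d\in(0,1]^K$ with $d\ne(1,\dots,1)$. Use the filter (3), $M$-level quantizers, and the $P=\lceil p_M(d)\rceil+1$ vertices returned by Algorithm 1. Then the distortion is at most $\sum_kt_kd_k$. Consequently, for every $B\ge0$,*

$$D_{\mathcal G}(B)\le D_q(B)+2t_{\max}.$$

*Proof.* See Appendix A. ∎

The design does not optimize the bit allocation, and its frequency response ignores the eigenvectors. We show next that neither simplification costs anything asymptotically in the worst case.

## IV. Fundamental Limits of Frequency-Domain Graph Filters

Subsection IV-A identifies the least favorable graphs, and Subsection IV-B gives the converse. Subsection IV-C removes the additive model. Subsection IV-D discusses extensions and limitations.

### A. Generic Graphs

The following property says that no design can escape the random-matrix equations of [11]. It depends only on the matrices $U_K$.

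**Definition 2 (Generic sequence).** A sequence of graphs $\mathcal G_K$, used with bandwidths $K\to\infty$, is generic if the following holds for all $C\ge1$, all $\delta>0$ and all sufficiently large $K$. Form $Q$ as in (1) from any diagonal $G$, any list of at most $CK$ vertices, and any weights $w_i\in[0,C]$. Then there are $\kappa\ge0$ and a probability vector $\gamma\in\mathbb R^K$ such that, with $d_k=1/(1+\kappa\gamma_k)$ and $m=\sum_k\gamma_kd_k$,

$$
\sum_k|Q_{kk}-d_k|\le\delta K,\qquad \kappa\le\sum_i\frac{w_i}{1+w_im}. \tag{4}
$$

**Theorem 2.**

1. *Let $N/K\to\infty$ and $\log N=o(K)$. Let $u_1$ be constant, and let $u_2,\dots,u_K$ be a uniformly random orthonormal family orthogonal to $u_1$. Almost surely, the resulting sequence is generic.*
2. *There is a generic sequence of connected weighted graphs in which every vertex has three neighbors. There is also a generic sequence of connected unweighted graphs.*

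*Proof.* See Appendix B. ∎

### B. The Worst-Case Distortion

The quantities in Definition 2 satisfy $\kappa=\sum_k(1/d_k-1)$ and $\kappa m=\sum_k(1-d_k)$. Hence

$$p_M(d)=\kappa\,(m+\varepsilon_M). \tag{5}$$

**Theorem 3.** *Let $\mathcal G_K$ be generic, and fix $q,R,\delta>0$. For all large $K$, simultaneously for all spectra and all $B\le RK$,*

$$D_{\mathcal G_K}(B)\ge D_q(B)-\delta Kt_{\max}.$$

*In the additive model we therefore have, uniformly in this range,*

$$\sup_{\mathcal G}D_{\mathcal G}(B)=D_q(B)+o(K)\,t_{\max}.$$

*Proof.* A design has at most $RK$ samples. Choose $M_0\ge2$ with $\log M_0\ge2R/\delta$, and delete the samples with more than $M_0$ levels. There are at most $\delta K/2$ of them. Each deletion changes $Q$ by a rank-one matrix of norm at most one, so the distortion grows by at most $\delta Kt_{\max}/2$ in total.

Apply (4), with $\delta/2$, to the remaining samples. Let $M$ minimize $(m+\varepsilon_M)\log M$. Then

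$$
\kappa\le\sum_i\frac1{m+\varepsilon_{M_i}}\le\frac{\sum_i\log M_i}{(m+\varepsilon_M)\log M}.
$$

By (5), $d$ is feasible in (2). The first part of (4) now gives the lower bound, and Theorem 1 gives the matching upper bound. ∎

In the flat case, convexity lets us take all $d_k$ equal. Thus $D_q(RK)=Kd_q(R)$, where

$$
d_q(R)=\inf\{d\in(0,1]:\ (1-d)(1+\varepsilon_M/d)\log M\le R\ \text{ for some }M\ge2\}.
$$

**Corollary 1.** *In the flat case of the additive model, $\lim_{K\to\infty}\sup_{\mathcal G}D_{\mathcal G}(RK)/K=d_q(R)$. Moreover,*

$$d_q(R)=(1+o(1))\,(e\ln4)\,R\cdot q4^{-R}\qquad(R\to\infty).$$

*Proof.* See Appendix C. ∎

Quantizing the Fourier coefficients gives $(1+o(1))q4^{-R}$ per dimension. Filtered vertex sampling therefore loses a factor of about $3.77R$. For $\eta=2$, the exact formula gives a gap of about 9 dB at $R=4$ and 14 dB at $R=8$.

The loss comes from a tradeoff. Taking a fraction $h$ more than $K$ samples reduces the noise amplification to about $1/h$, but costs about $hR$ bits per sample. The best choice is $h\approx0.72/R$.

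### C. Actual Quantizers and Nonlinear Recovery

The additive model neglects overload, and a nonlinear decoder can exploit the boundedness of quantization errors. We now account for both.

An *interval quantizer* with $M$ levels reports which of $M$ intervals partitioning $\mathbb R$ contains its input. Uniform and Lloyd–Max quantizers are examples. Let $D^*_{\mathcal G}(B)$ be the infimum of the distortion over all designs using at most $B$ bits, all interval quantizers and all decoders.

**Theorem 4.**

1. *Let $\mathcal G_K$ be generic, fix $R,\delta>0$, and put $q_0=10^{-7}$. For all large $K$, all spectra and all $B\le RK$,*
$$D^*_{\mathcal G_K}(B)\ge\tfrac18D_{q_0}(B)-\delta Kt_{\max}.$$
2. *There are absolute constants $c_1,c_2>0$ with the following property in the flat case. For each $R\ge1$, every graph satisfies $D^*_{\mathcal G}(RK)\le c_2KR4^{-R}$, and every generic sequence satisfies $D^*_{\mathcal G_K}(RK)\ge c_1KR4^{-R}$ for all large $K$.*

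*Proof.* See Appendix D. ∎

Interval quantization of the Fourier coefficients achieves $O(K4^{-R})$. The worst-case loss of $\frac12\log R+O(1)$ bits per dimension is thus a property of the architecture.

### D. Discussion

A fixed number of filters with disjoint passbands does not remove the loss. In that case $Q$ is block diagonal, and the proof of Theorem 3 applies to each band, with $t_k$ replaced by zero outside it. Corollary 1 and monotonicity give $d_q(R)\ge c(R+2)4^{-R}$ for all $R\ge0$, with $c=c(q)>0$. This lower bound is convex in $R$, so it survives any division of the bits among the bands.

Joint entropy coding of the samples, raised as a direction in [2], does reduce the loss to a constant. The next statement combines our selection rule with the standard analysis of dithered quantization [15].

**Proposition 2.** *Fix any graph, any spectrum and $\theta>0$, and let $K_\theta=\#\{k:t_k>\theta\}$. There are a frequency-domain filter, $2K_\theta$ vertex samples, subtractively dithered uniform quantizers of unbounded range, and a linear decoder with distortion at most $\sum_k\min(\theta,t_k)$. The joint entropy of the quantizer outputs, given the dithers, is at most*

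$$\sum_{t_k>\theta}\tfrac12\log(t_k/\theta)+1.31K_\theta .$$

*Proof.* See Appendix E. ∎

The sum is the rate–distortion function of $\tilde c$, which no encoder can beat.

Our results have three limitations. The response (3) need not be a low-degree polynomial of the Laplacian, although the converses do cover polynomial filters. The converses concern the worst graph, and a particular graph may do much better. Finally, $K$ tends to infinity before $R$. By (8) below, the loss factor in the flat case is at most of order $K$, and we do not determine its exact growth in $K$ when $R\to\infty$ first.

## V. Conclusions

We determined the worst-case distortion of filtered vertex sampling under a bit budget, in the additive model and for large bandwidth. A water-filling filter, identical quantizers and a deterministic choice of vertices achieve it on every graph. For flat spectra the architecture loses $\frac12\log R+O(1)$ bits per dimension in the worst case, even with optimal interval quantizers and decoders. Coding dithered samples jointly reduces this loss to a constant.

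## Appendix

### A. Proof of Theorem 1

Draw vertices independently with probabilities $\pi_v=\|Gr_v\|^2/\operatorname{Tr}G^2$. Since $U_K^TU_K=I$, we have $\mathbb E\,a_va_v^T=\Gamma$. We claim that

$$
Z_n(A)=\mathbb E\det\Big(A+w\sum_{i=1}^na_{v_i}a_{v_i}^T\Big). \tag{6}
$$

Put $b_i=A^{-1/2}a_{v_i}$. The determinant equals $\det A\sum_Sw^{|S|}\det(b_i^Tb_l)_{i,l\in S}$, summed over $S\subseteq\{1,\dots,n\}$. By Cauchy–Binet, a Gram determinant of order $j$ has mean $j!\,e_j(\mathbb Ebb^T)$, where $e_j$ is the $j$th elementary symmetric function of the eigenvalues. Also $c_j(A)=\det A\cdot e_j(\mathbb Ebb^T)$. This proves (6).

By (6), $\Phi_n(A)$ is a convex combination of the numbers $\Phi_{n-1}(A+wa_va_v^T)$, and $\Phi_0(A)=\operatorname{Tr}(TA^{-1})$. Algorithm 1 therefore ends with $\operatorname{Tr}(TQ)\le\Phi_P(I)$.

Write $\Gamma=\operatorname{diag}(\gamma_k)$. Let $Z_n^{(k)}$ be $Z_n(I)$ computed with $\gamma_k$ replaced by zero. Then

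$$
Z_P(I)=Z_P^{(k)}+w\gamma_kPZ_{P-1}^{(k)},\qquad \Phi_P(I)=\sum_kt_k\frac{Z_P^{(k)}}{Z_P(I)}.
$$

It follows that

$$
\operatorname{Tr}(TQ)\le\sum_k\frac{t_k}{1+w\gamma_k\rho_k},\qquad \rho_k=\frac{PZ^{(k)}_{P-1}}{Z_P^{(k)}}. \tag{7}
$$

The $j$th term of $PZ_{P-1}^{(k)}$ is $P-j$ times that of $Z_P^{(k)}$, and only $j\le K-1$ occurs. Hence $\rho_k\ge P-K+1$. We record for later use that, for $G=T=I$, $P\ge K$ and any $w>0$,

$$
\operatorname{Tr}Q\le\frac{K^2}{w(P-K+1)}. \tag{8}
$$

Now take the filter (3) and put $\kappa=\operatorname{Tr}G^2$, so that $\kappa\gamma_k=1/d_k-1$. Let $Y_k$ be the sum of a Poisson variable of mean $\kappa/w$ and Bernoulli variables of means $1-d_l$ for $l\ne k$, all independent. Expanding the convolution shows that, as a function of $n$,

$$\Pr(Y_k=n)\ \propto\ (\kappa/w)^nZ_n^{(k)}/n!\,.$$

Darroch's theorem [16] states that a sum of independent Bernoulli variables with mean $\mu$ is unimodal, with a mode at $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$. Its probabilities are thus nonincreasing on the integers $n\ge\mu$. This extends to $Y_k$ by approximating the Poisson variable with binomial variables of the same mean.

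Since $\mathbb EY_k\le p_M(d)\le P-1$, we get $\Pr(Y_k=P)\le\Pr(Y_k=P-1)$. This says that $w\rho_k\ge\kappa$, and (7) gives $\operatorname{Tr}(TQ)\le\sum_kt_kd_k$.

Deleting two samples leaves fewer than $p_M(d)$ and raises the distortion by at most $2t_{\max}$. The case $d=(1,\dots,1)$ needs no samples. This proves the last claim. ∎

### B. Proof of Theorem 2

We use two facts about $Q(A)=(I+A^TA)^{-1}$, for matrices with $K$ columns:

$$
\sum_k|Q(A)_{kk}-Q(A')_{kk}|\le\min\big\{2\operatorname{rank}(A-A'),\ \sqrt K\,\|A-A'\|_F\big\}. \tag{9}
$$

The first bound holds because $Q(A)-Q(A')$ has norm at most one and rank at most $2\operatorname{rank}(A-A')$. The second follows by differentiation, using $\|AQ(A)\|\le\frac12$.

Let $X$ be an $n\times K$ standard Gaussian matrix with rows $x_u^T$, where $\log n=o(K)$. Take nonnegative $\gamma\in\mathbb R^K$, and nonnegative $\omega\in\mathbb R^n$ with support $S$. Let $A$ have entries $\sqrt{\omega_u\gamma_k}X_{uk}$ for $u\in S$. Define

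$$
Q=(I+A^TA)^{-1},\quad \tilde Q=(I+AA^T)^{-1},\quad \kappa=\sum_{u\in S}\omega_u\tilde Q_{uu},\quad m_0=\sum_k\gamma_kQ_{kk},
$$

$$
\mathcal R=\sum_k\Big|Q_{kk}-\frac1{1+\gamma_k\kappa}\Big|+\sum_{u\in S}\Big|\tilde Q_{uu}-\frac1{1+\omega_um_0}\Big|.
$$

**Lemma B.1.** *Almost surely, for all $C\ge1$, $\delta\in(0,1)$ and all large $K$:*

- *(a) Every row has $\|x_u\|^2\le2K$, and at most $\delta K$ of its entries have modulus below $\delta/2$.*
- *(b) For every $\gamma\in[0,C/K]^K$, at most $\delta K$ rows have $|\sum_k\gamma_k(X_{uk}^2-1)|>\delta$.*
- *(c) For every $\gamma\in[0,C/K]^K$ and $\omega\in[0,C]^n$ with $|S|\le CK$, we have $\mathcal R\le\delta K$.*

*Proof.* By Borel–Cantelli, it suffices to bound each failure probability by $e^{-\Omega(K)}$ for fixed $C$ and $\delta$. Implied constants may depend on both. Part (a) follows from Chernoff bounds and a union bound over the rows.

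For (b), first fix $\gamma$. By Bernstein's inequality, a row deviates by more than $\delta/2$ with probability $e^{-\Omega(K)}$. The rows are independent, so more than $\delta K$ of them deviate with probability at most $(ne^{-\Omega(K)})^{\delta K}=e^{-\Omega(K^2)}$.

For (c), first fix $\gamma$ and $\omega$. Let $\alpha_k$ be column $k$ of $A$, and let $\tilde Q^{(k)}$ be $\tilde Q$ computed without that column. The Schur complement formula gives

$$Q_{kk}=1/(1+\alpha_k^T\tilde Q^{(k)}\alpha_k).$$

Given the other columns, this quadratic form has variance $O(1/K)$ and mean $\gamma_k\sum_u\omega_u\tilde Q^{(k)}_{uu}$. The mean is $\gamma_k\kappa+O(1/K)$, since $\tilde Q^{(k)}-\tilde Q$ has rank at most one and norm at most one. The same argument applies to the rows. Thus $\mathbb E\mathcal R=O(\sqrt K)$.

The map $X\mapsto A$ is $O(K^{-1/2})$-Lipschitz in Frobenius norm. By (9), the diagonals of $Q$ and $\tilde Q$ are $O(1)$-Lipschitz into $\ell^1$. Hence $\kappa$, $Km_0$ and $\mathcal R$ are $O(1)$-Lipschitz. Gaussian concentration gives $\Pr(\mathcal R>\delta K/2)\le e^{-\Omega(K^2)}$.

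Finally, on the event (a), the quantities in (b) and (c) are Lipschitz in $(\sqrt\gamma,\sqrt\omega)$ with constants polynomial in $K$. A grid whose mesh is a suitable inverse power of $K$ therefore suffices. Including the choice of $S$, it has $\exp O(K\log(nK))=e^{o(K^2)}$ points. A union bound completes the proof. ∎

**Lemma B.2.** *Let $X$ satisfy Lemma B.1. Suppose that for each $K$ there are a scalar $s>0$ and a map $v\mapsto\bar v$ from vertices to rows of $X$ such that*

$$\max_v\|sr_v-x_{\bar v}\|=o(\sqrt K). \tag{10}$$

*Then the sequence is generic.*

*Proof.* Fix $C$ and $\delta$, and let $\delta_1$ be small in terms of them. Take $G$, $v_i$ and $w_i$ as in Definition 2. Signs and scaling of $G$ do not affect the diagonal of $Q$, so assume $g_k\ge0$. We have $Q=Q(A)$, where $A$ has rows

$$\sqrt{\omega_i}\,(Gsr_{v_i})^T,\qquad \omega_i=w_i/\|Gsr_{v_i}\|^2.$$

We modify $A$ in three steps, each of which changes the diagonal of $Q$ by $O(\delta_1K)$ in $\ell^1$, with an absolute implied constant.

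*Step 1: Clip the filter.* Let $h=\lceil\delta_1K\rceil$, and let $g_*$ be the $h$th largest gain. If $g_*=0$, then (4) holds with $\kappa=0$. Otherwise put $G'=\operatorname{diag}(\min(g_k,g_*))$, and scale $G$ so that $\gamma_k=(G'_{kk})^2$ is a probability vector. Then $\gamma_k\le1/h$, and at least $h$ of the $\gamma_k$ are at least $1/K$. Replace $G$ by $G'$ in $A$, keeping the $\omega_i$. This alters fewer than $h$ columns.

*Step 2: Pass to $X$.* By part (a) with $\delta_1/2$, every row has $\|G'x_u\|^2\ge\delta_1^3/32$. By (10), $\|G'(sr_v-x_{\bar v})\|=o(1)$ uniformly. Hence

$$
\omega_i\le\frac{w_i}{(\|G'x_{\bar v_i}\|-o(1))^2}, \tag{11}
$$

which is bounded in terms of $C$ and $\delta_1$. Replacing $sr_{v_i}$ by $x_{\bar v_i}$ therefore changes $A$ by $o(\sqrt K)$ in Frobenius norm.

*Step 3: Merge and prune.* Merge the samples having the same $\bar v_i=u$ into one row, whose weight $\bar\omega_u$ is the sum of theirs. This leaves $Q$ unchanged. Delete the at most $\delta_1K$ rows with $\|G'x_u\|^2<1-\delta_1$, using part (b). The total weight is at most a constant times $K$. So for some $C_1=C_1(C,\delta_1)$, at most $\delta_1K$ rows have $\bar\omega_u>C_1$, and we delete those too. By (11), every surviving sample has $\omega_i\le(1+2\delta_1)w_i$.

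Now apply part (c), with the constant $\max(C,C_1,1/\delta_1)$ and a sufficiently small tolerance. It yields $\kappa$ such that $d_k=1/(1+\kappa\gamma_k)$ is within $O(\delta_1K)$ in $\ell^1$ of the original diagonal of $Q$. It also makes $m_0$ as close as we wish to $m=\sum_k\gamma_kd_k$. Thus

$$
\kappa=\sum_u\bar\omega_u\tilde Q_{uu}\le\sum_u\frac{\bar\omega_u}{1+\bar\omega_um}+\delta_1K\le\sum_i\frac{w_i}{1+w_im}+\Delta,
$$

where $\Delta=(1+2C^2)\delta_1K$. The last inequality uses the subadditivity of $\omega\mapsto\omega/(1+\omega m)$.

It remains to remove $\Delta$. Put $\kappa'=(\kappa-(1+C)\Delta)_+$, and define $d'$ and $m'$ from $\kappa'$ and $\gamma$. Then $\|d'-d\|_1\le(1+C)\Delta$. If $\kappa'=0$, the second part of (4) is trivial. Otherwise $\kappa'm'\le\kappa m$ and $w_im\le C$ give

$$\kappa'(1+w_im')\le\kappa'+w_i\kappa m\le(\kappa-\Delta)(1+w_im).$$

Hence

$$\sum_i\frac{w_i}{1+w_im'}\ge\frac{\kappa'}{\kappa-\Delta}\sum_i\frac{w_i}{1+w_im}\ge\kappa'.$$

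For $\delta_1$ small enough, (4) holds with $\kappa'$. ∎

**Random eigenvectors.** Take $n=N$. Let $X_c$ consist of the last $K-1$ columns of $X$, each centered to sum to zero. The matrix

$$U_K=[\,\mathbf 1/\sqrt n,\ X_c(X_c^TX_c)^{-1/2}\,]$$

has the required distribution. Standard Gaussian tail bounds show that, almost surely, $\|X_c^TX_c/n-I\|\to0$, the average row of $X$ has bounded norm, and $\max_u|X_{u1}|=o(\sqrt K)$. Together with (a), this gives (10) with $s=\sqrt n$. Part 1 follows.

**Graphs.** Take $n=K^2$, fix such an outcome, and complete $U_K$ to an orthonormal basis. For small $0<\beta_2<\dots<\beta_n$, the matrix

$$L_0=\sum_{k\ge2}(1+\beta_k)u_ku_k^T$$

is close to $I-\mathbf 1\mathbf 1^T/n$ and annihilates $\mathbf 1$. It is therefore the combinatorial Laplacian of a complete graph with positive weights $W_{uu'}$. Its eigenvalues are simple.

Replace each vertex $u$ by a unit-weight cycle on the vertices $(u,u')$, $u'\ne u$. Join $(u,u')$ to $(u',u)$ with weight $\tau W_{uu'}$. Every vertex now has three neighbors. At $\tau=0$, the kernel of the normalized Laplacian consists of the vectors constant on each cycle. Its derivative in $\tau$, compressed to this kernel, is $L_0/(2(n-1))$. By first-order perturbation theory, the first $n$ eigenvectors converge as $\tau\to0$, up to signs, to the lifts of $u_k/\sqrt{n-1}$. For small $\tau=\tau(K)$, (10) holds with $s=\sqrt{n(n-1)}$.

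For unweighted graphs, approximate $W$ by rational weights and scale them to integers. Replace each vertex by a clique of size $\ell$, and each edge by a $W_{uu'}$-regular bipartite graph. The vectors constant on cliques form an invariant subspace of the normalized Laplacian. As $\ell\to\infty$, $\ell$ times its restriction to that subspace tends to the Laplacian of $W$. Its restriction to the orthogonal complement tends to the identity. So (10) again holds for a fine approximation and large $\ell$. ∎

### C. Proof of Corollary 1

The limit follows from Theorems 1–3. For the asymptotics, write $\log M=R-y$, so that $\varepsilon_M=q4^{-R}4^y$. The smallest feasible $d$ for this $M$ solves

$$
\frac{\varepsilon_M}{d}=\frac{y}{R-y}+d+\varepsilon_M. \tag{12}
$$

For $y>0$ this gives $d\le q4^{-R}R\,4^y/y$. The minimum of $4^y/y$ over $y>0$ is $e\ln4$, attained at $y=1/\ln4$. Choosing the nearest integer $M$ proves the upper bound.

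For the lower bound, we need only consider those $M$ with $d=O(R4^{-R})$. The constraint then gives $\log M\le2R$ and $\varepsilon_M\le2Rd$. The latter implies $y\le O(\log R)$. Put $\xi=(d+\varepsilon_M)\log M=o(1)$. By (12), $y+\xi>0$ and

$$
d=q4^{-R}(R-y)\,4^{-\xi}\,\frac{4^{y+\xi}}{y+\xi}\ge(1-o(1))\,q4^{-R}R\,e\ln4 .\qquad∎
$$

### D. Proof of Theorem 4

The following lemma compares an interval quantizer with additive noise whose size is the distance to the nearest threshold.

**Lemma D.1.** *Let $z\sim\mathcal N(0,I)$, and apply interval quantizers to $a_i^Tz$, where $\|a_i\|=1$. Let $s_i(z)$ be the distance from $a_i^Tz$ to the nearest threshold of quantizer $i$. Every function $\hat z_k$ of the outputs satisfies*

$$
\mathbb E(z_k-\hat z_k)^2\ge\frac14\,\mathbb E\Big[\Big(I+\sum_is_i(z)^{-2}a_ia_i^T\Big)^{-1}\Big]_{kk}.
$$

*Proof.* For $\zeta>0$ put $w_i=1/(s_i^2+\zeta^2)$. As a function of $a_i^Tz$, it satisfies $|w_i'|\le2w_i^{3/2}$ almost everywhere. Define

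$$
b_i=\sqrt{w_i}\,a_i,\qquad H=I+\sum_ib_ib_i^T,\qquad V=H^{-1}e_k,\qquad Y=z^TV-\operatorname{div}V,
$$

where $e_k$ is the $k$th coordinate vector. The field $V$ is bounded and Lipschitz, and

$$\|V\|^2+\sum_i(b_i^TV)^2=V^THV=V_k\le1.$$

Gaussian integration by parts gives

$$
\mathbb E[z_kY]=\mathbb EV_k,\qquad \mathbb EY^2=\mathbb E\|V\|^2+\mathbb E\operatorname{Tr}\big((\nabla V)^2\big).
$$

Here $\nabla V=-H^{-1}\sum_i\lambda_ib_ib_i^T$ with $\lambda_i=w_i'(a_i^TV)/w_i$, so $|\lambda_i|\le2|b_i^TV|$. The matrix $\Pi_{ij}=b_i^TH^{-1}b_j$ satisfies $0\preceq\Pi\preceq I$, and hence $\sum_j\Pi_{ij}^2\le1$. Therefore

$$
\operatorname{Tr}\big((\nabla V)^2\big)=\sum_{i,j}\lambda_i\lambda_j\Pi_{ij}^2\le\sum_i\lambda_i^2\le4\sum_i(b_i^TV)^2 .
$$

It follows that $\mathbb EY^2\le4\mathbb EV_k$.

The estimate $\hat z_k$ is constant on each of finitely many polyhedral cells. On a wall created by quantizer $i$ we have $w_i=\zeta^{-2}$, so the normal component satisfies $|a_i^TV|\le\zeta$. The divergence theorem on each cell gives $\mathbb E[\hat z_kY]=O(\zeta)$. By Cauchy–Schwarz,

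$$
\big(\mathbb EV_k-O(\zeta)\big)^2\le4\,\mathbb EV_k\cdot\mathbb E(z_k-\hat z_k)^2 .
$$

Let $\zeta\to0$ and use dominated convergence. ∎

**Part 1.** Reveal the out-of-band part of $x$ to the decoder. It is independent of $z$ and only shifts the thresholds, so we are in the setting of Lemma D.1. The standard Gaussian density is below $\frac12$, which gives

$$\Pr(s_i\le y)\le M_iy\qquad(y>0). \tag{13}$$

We assign a cost in bits to each distance $s$:

$$
\varphi(m)=\min_{M\ge2}(m+q_0/M^2)\log M,\qquad b(s)=\sup_{0<m\le1}\frac{\varphi(m)}{m+s^2}.
$$

The function $b$ is nonincreasing, and $b(s)\le\log\max\{2,\lceil\sqrt{q_0}/s\rceil\}$. We claim that, with $\alpha=1/100$,

$$\mathbb E\big(b(s_i)-\log M_i+\alpha\big)_+\le\alpha/2. \tag{14}$$

By (13), it suffices to treat $s_i=\xi/M_i$ with $\xi$ uniform on $(0,1)$. There are four cases.

- If $\xi\ge\frac14$ and $M_i\ge3$, then $b(s_i)\le\log(2M_i/3)$.
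- If $\xi\ge\frac14$ and $M_i=2$, then $b(s_i)\le(1+q_0/4)/(1+1/64)<1-\alpha$.
- If $2\sqrt{q_0}\le\xi<\frac14$, then $b(s_i)\le\log M_i$.
- If $\xi<2\sqrt{q_0}$, then $b(s_i)\le\log M_i+\log(2\sqrt{q_0}/\xi)$.

The expectation is thus at most $\alpha/4+2\sqrt{q_0}/\ln2\le\alpha/2$, proving (14). Summing over $i$ and applying Markov's inequality shows that the event

$$E=\Big\{\sum_ib(s_i)\le B\Big\}$$

has probability at least $\frac12$.

For each $z$, delete the samples with $s_i^{-2}>C$. By (13), their expected number is at most $RK/\log M_0+RKM_0/\sqrt C$ for any $M_0\ge2$. Choose $M_0$ and then $C$ to make this at most $\delta K$. Apply (4) to the remaining samples with $w_i=s_i^{-2}$. On $E$,

$$\kappa\varphi(m)\le\sum_i\frac{\varphi(m)}{m+s_i^2}\le B.$$

By (5), $d$ is then feasible for $D_{q_0}(B)$. Weighting Lemma D.1 by $t_k$ and summing, the distortion is at least

$$\tfrac14\big(\tfrac12D_{q_0}(B)-2\delta Kt_{\max}\big).$$

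This proves part 1.

**Part 2.** Corollary 1 and monotonicity give $d_{q_0}(R)\ge cR4^{-R}$ for all $R\ge1$, with an absolute $c>0$. The lower bound follows from part 1.

For the upper bound we may assume $R\ge2$, since otherwise the zero estimate suffices. Take $F=I$, $P=K+\lfloor K/R\rfloor$ and $M=\lfloor2^{R-1}\rfloor$. Then $P\log M\le RK$.

Put $h=\pi/(M+1)$ and use the levels $\xi_j=\tan(jh-\pi/2)$ for $1\le j\le M$. Then $\xi_M=-\xi_1\ge M/7$. The cosine varies by at most a factor of three between consecutive angles, so

$$\xi_{j+1}-\xi_j\le9h(1+y^2)\qquad\text{for }y\in[\xi_j,\xi_{j+1}].$$

Quantizer $i$ has thresholds $\xi_j+\tau_i(\xi_{j+1}-\xi_j)$, where the $\tau_i$ are independent and uniform on $(0,1)$. On the normalized input $y=a_{v_i}^Tz$, its output is $y+e_i+e_i'$. Here $y+e_i'$ is $y$ clipped to $[\xi_1,\xi_M]$, and the $e_i$ are independent with mean zero given $z$. Gaussian moment bounds give

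$$\mathbb Ee_i^2\le C_0/M^2,\qquad \mathbb E(e_i')^2\le C_0/M^4,$$

for an absolute constant $C_0$.

Put $w=M^2/C_0$, choose the vertices by Algorithm 1, and let $A$ have rows $a_{v_i}^T$. By (8), $\operatorname{Tr}Q\le KR/w$. Decode with $\Xi=wQA^T$, which has $\|\Xi\|^2\le w/4$. The error is $Qz-\Xi e-\Xi e'$, and

$$\mathbb E\|Qz-\Xi e\|^2\le\operatorname{Tr}\big(Q(I+wA^TA)Q\big)=\operatorname{Tr}Q .$$

The distortion is therefore at most

$$2\operatorname{Tr}Q+\tfrac12wPC_0/M^4=O(KR4^{-R}).$$

Some fixed choice of the $\tau_i$ does at least as well, and gives deterministic interval quantizers. ∎

### E. Proof of Proposition 2

The case $K_\theta=0$ is trivial. Otherwise restrict $U_K$, $T$ and $\tilde c$ to the indices with $t_k>\theta$. The discarded components contribute $\sum_{t_k\le\theta}t_k$ to the distortion.

Apply (8) to the restricted matrix with $P=2K_\theta$, and let $w\to\infty$. There are finitely many lists of vertices, so one of them gives a matrix $A$ with unit rows and $\operatorname{Tr}(A^TA)^{-1}\le K_\theta$.

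Use the Wiener gains $f_k=\sigma_k^2/(\sigma_k^2+\sigma_0^2)$ on the retained indices, and zero elsewhere. After scaling, the samples are $A\tilde c$. Subtractive dithering with step $\sqrt{12\theta}$ adds independent uniform noise $e$ of variance $\theta$ per sample. Least squares then has error at most $\theta K_\theta$.

By [15], the entropy of the outputs given the dithers is $h(A\tilde c+e)-h(e)$, where $h$ denotes differential entropy. Bounding the first term by its Gaussian value gives at most

$$\tfrac12\log\det(I+ATA^T/\theta)+K_\theta\log(\pi e/6).$$

The determinant equals $\det(T/\theta)\det(\theta T^{-1}+A^TA)$. The last matrix has trace at most $3K_\theta$, so its determinant is at most $3^{K_\theta}$. Finally, $\frac12\log3+\log(\pi e/6)<1.31$. ∎
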